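Claude

*Autonomous unpublished manuscript*

*Research article*

# Condensation and crystallization in ill-posed maximum-entropy programs with polynomial moment constraints

**Abstract:** A maximum-entropy program may have no maximizer, yet one can still draw $N$ points uniformly among all samples with the prescribed empirical moments. This paper describes such samples. Prescribe all moments of degree at most $d$ on $[0,\infty)^n$. For an open dense set of feasible targets, the sample consists of a Gibbs bulk and at most $\binom{n+d-1}{d}$ points of size $N^{1/d}$. These points form a least-cost decomposition of the missing moments, and their cost gives the term of order $N^{1-1/d}$ in the logarithmic phase-space volume. For $d=2$ the decompositions are completely positive factorizations, and the volume law holds at every feasible target. This rests on a complete Hall-type criterion for normalizability of quadratic exponents on orthants, which settles the boundary left open by Aljohani and Alhawiti. The same mechanism produces crystals. In $\mathbb R^n$, prescribe only the energy and an isotropic excess, over their Gaussian values, of the moments of degree $2k\ge4$. Whenever a tight spherical $(2k+1)$-design exists, the large points arrange themselves along the axes of one, with an error that tends to zero without rescaling. The icosahedron, the $E_8$ root system and the minimal vectors of the Leech lattice arise in this way.

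**Keywords:** maximum entropy; microcanonical ensemble; condensation; normalizability; copositive matrices; spherical designs

**Mathematics Subject Classification:** 60F10, 94A17, 82B05, 15B48, 05B30

## 1. Introduction

The maximum-entropy principle is a prediction about large samples. If $N$ points are drawn uniformly among all samples with given empirical moments, they should resemble independent draws from the entropy maximizer. On an unbounded domain the maximizer need not exist, although the sample does.

Aljohani and Alhawiti [1] analyze this failure for means and product moments on orthants. They approach the entropy supremum by sending a vanishing mass to infinity. The entropy value does not determine where that mass goes, or into how many pieces it splits. This paper shows that the sample does: the missing moments are carried by finitely many points, whose positions solve a finite-dimensional optimization problem.

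The solution can be highly structured. Draw $x_1,\dots,x_N\in\mathbb R^8$ uniformly from an arbitrarily thin shell around
$$\frac1N\sum_i|x_i|^2=8,\qquad \frac1N\sum_i\langle x_i,u\rangle^6=15(1+\delta)|u|^6\quad\text{for all }u,$$
where $\delta>0$. Both constraints are rotation invariant. With probability tending to one, exactly 120 points are large and all others are $O(\sqrt{\ln N})$. Up to $o(1)$, the large points are $(\delta N)^{1/6}$ times the roots of a rotated copy of $E_8$, one from each antipodal pair.

### Main contributions

- (i) A condensation theorem for vector-valued samples under polynomial constraints (Theorem 3.1). Under a moment condition and a confinement condition, it gives the volume correction and locates the large points outside a cone of *flat* directions. When there are no flat directions, both conditions are automatic and all large points are located.
- (ii) A necessary and sufficient condition for normalizability of $\exp(-x^\top Ax-\beta\cdot x)$ on the orthant, and for finiteness of each of its absolute moments (Theorem 4.1). This solves Problem (3) of [1] and makes the decision problem co-NP-complete (Corollary 4.3).
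- (iii) For all moments up to any degree on an orthant, absence of flat directions on an open dense set of feasible targets. In degree two, Theorem 3.1 applies at every feasible target (Theorem 5.1).
- (iv) Crystallization of an isotropic moment excess onto a tight design, whenever one exists (Theorem 6.1). The complex version concerns $n^2$ equiangular lines in $\mathbb C^n$ (Corollary 6.3).

### Scope

The number of points tends to infinity while the dimension and the target stay fixed. We do not determine how the part of the defect carried by flat directions is shared among points. In (iv), no moments of intermediate degree are prescribed.

### Earlier work and what is added here

Csiszár [2] showed that conditioned samples follow the generalized $I$-projection. The splitting of a target into Gibbs moments and a top-degree defect is due to Junk [3] and to Hauck, Levermore and Tits [4]. Theorem 5.1 (a) is a version of their result, proved here for completeness.

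For scalar variables, concentration of an excess on one summand goes back to Nagaev [5]. Chatterjee [6] proved it for a prescribed mean and second moment on the half-line. Further scalar models are treated in [7,8]. Several large jumps, selected by a concave minimization, occur for Weibull queues [9] and in the few-big-jumps principle of Gantert, Prochno and Tuchel [10]. That heuristic is therefore not ours. Theorem 3.1 works on arbitrarily thin shells, identifies the limiting configuration, and allows a bulk with power-law tails, as (iii) requires.

The proof of (ii) combines simplicial certificates of copositivity, in the spirit of [11,12], with Newton-polyhedron power counting as in [13]. The extremal inequality behind (iv) is the classical argument for tight designs [14,15]. To our knowledge, the criterion in (ii) and the spontaneous formation of designs in (iv) are new.

Section 2 fixes notation, and Sections 3–6 prove (i)–(iv) in order. Section 7 gives examples, and Section 8 lists open problems.

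## 2. Setup and notation

The state space $\mathcal X$ is $\mathbb R^n$ or $Q_n=[0,\infty)^n$. Fix integers $1\le r<d$. The statistic $T=(T',T^\infty)$ consists of $q$ linearly independent homogeneous polynomials. The components of $T'$ have degrees between $1$ and $r$, and the $q_\infty$ components of $T^\infty$ have degree $d$. Put $a_N=N^{r/d}$. The letters $c,C$ denote positive constants independent of $N$.

Fix a target $m\in\mathbb R^q$, a norm on $\mathbb R^q$, and **any** sequence $\varepsilon_N\in(0,1]$. Define
$$\Omega_N=\Big\{x\in\mathcal X^N:\Big|\sum_iT(x_i)-Nm\Big|\le\varepsilon_N\Big\},\qquad V_N=\varepsilon_N^{-q}\operatorname{vol}(\Omega_N).$$
The *sample* is a uniformly distributed point of $\Omega_N$.

A *Gibbs density* is a probability density $f=e^{-P}$ on $\mathcal X$ with $P=\theta\cdot T+\ln Z(\theta)$. Its entropy is $h(f)=\mathbb E_fP$. Let $P_d$ and $P_r$ be the homogeneous parts of $P$ of degrees $d$ and $r$. The *zero cone* and the *flat cone* are
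$$\mathcal Z=\{x\in\mathcal X:P_d(x)=0\},\qquad \mathcal F=\{x\in\mathcal Z:P_r(x)=0\}.$$
We call $f$ *nondegenerate* if $\mathcal F=\{0\}$.

**Definition 2.1** (Decompositions and condensates). A *decomposition* of $\Delta\in\mathbb R^{q_\infty}$ is a finite, possibly empty, family of vectors $b_j\in\mathcal Z\setminus\{0\}$ with $\sum_jT^\infty(b_j)=\Delta$. Its *cost* is $\sum_jP_r(b_j)$, and $\kappa$ is the infimum of the costs. A *condensate* is what remains of a decomposition of cost $\kappa$ after its vectors in $\mathcal F$ are removed.

For nondegenerate $f$, the condensates are simply the least-cost decompositions. We study targets of the form
$$m=\mathbb E_fT+(0,\Delta),\qquad\text{where the \emph{defect} }\Delta\text{ has a decomposition.}\tag{2.1}$$

Write $\mathbb P$ for the law of independent points $X_i$ with density $f$, and put $S_N=\sum_{i\le N}T(X_i)$. Since $P_d$ vanishes on a decomposition, (2.1) gives $\sum_iP(x_i)=Nh(f)+O(1)$ on $\Omega_N$. Hence
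$$\operatorname{vol}(\Omega_N)=e^{Nh(f)+O(1)}\,\mathbb P(\Omega_N),\tag{2.2}$$
and the law of the sample agrees with $\mathbb P(\,\cdot\mid\Omega_N)$ up to constant factors.

## 3. The condensation theorem

Call $x\in\Omega_N$ *$\eta$-condensed* if there are a condensate $(b_j)$ and distinct indices $i_j$ such that
$$|N^{-1/d}x_{i_j}-b_j|<\eta\ \text{ for all }j,\qquad \operatorname{dist}(N^{-1/d}x_i,\mathcal F)<\eta\ \text{ for all other }i.$$

**Theorem 3.1** (Condensation). *Let $m$ have the form (2.1), and assume:*

*(A1) $\mathbb E_f|T|^{2d/(d+r)}<\infty$;*

*(A2) some linear combination $\ell$ of the components of $T^\infty$ is nonnegative on $\mathcal X$ and positive on $\mathcal F\setminus\{0\}$.*

*Both assumptions hold if $f$ is nondegenerate. Then:*

*(a) Condensates exist, and each has at most $q_\infty$ vectors.*

*(b) $\ln V_N=Nh(f)-\kappa N^{r/d}+o(N^{r/d})$.*

*(c) For every $\eta>0$ there is $c>0$ such that, for large $N$, the sample is $\eta$-condensed with probability at least $1-e^{-ca_N}$.*

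*(d) For every bounded measurable $\varphi$, $\ N^{-1}\sum_i\varphi(x_i)\to\mathbb E_f\varphi$ in probability.*

Two deterministic lemmas and two local estimates precede the proof.

### 3.1. The exponent and the cost

For $0<\tau<1$ let $\mathcal U_\tau=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal F)<\tau|x|\}$.

**Lemma 3.2** (Growth). *If $e^{-P}$ is integrable, then $P_d\ge0$ on $\mathcal X$ and $P_r\ge0$ on $\mathcal Z$. For each $\tau$ there is $\alpha_\tau>0$ with $P(x)\ge\alpha_\tau|x|^r$ for all large $x\in\mathcal X\setminus\mathcal U_\tau$. Under (A2), $P+\ell\ge c|x|^r-C$ on $\mathcal X$.*

*Proof.* Let $B_1$ be the unit ball and $b\in\mathcal X$. The set $tb+t^{-d}(B_1\cap\mathcal X)$ lies in $\mathcal X$ and has volume $ct^{-nd}$, and $P=P(tb)+O(1)$ on it. Integrability forces $P(tb)\ge-C\ln t$ for large $t$, which gives both signs.

On the compact set of unit vectors in $\mathcal X\setminus\mathcal U_\tau$, we have $P_r>0$ wherever $P_d=0$. So $\lambda P_d+P_r\ge2\alpha_\tau>0$ there for all large $\lambda$. Now use
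$$P(tu)=t^r\big(t^{d-r}P_d(u)+P_r(u)\big)+O(t^{r-1}).\tag{3.1}$$
The same argument applies to $P+\ell$ on all unit vectors of $\mathcal X$, because $P_r>0$ at every nonzero root of $P_d+\ell$. ∎

If $f$ is nondegenerate, then $\mathcal U_\tau$ is empty. So (A1) holds, and (A2) holds with $\ell=0$.

Let $\mathcal K$ be the convex cone of finite sums of vectors $T^\infty(v)$ with $v\in\mathcal F$. It is closed, because by (A2) it is generated by a compact subset of a hyperplane that misses the origin.

**Lemma 3.3** (Finitely many vectors suffice). *Let $(b_j)$ be a finite or countable family in $\mathcal Z\setminus\mathcal F$ with $\sum|b_j|^d<\infty$ and $\Delta-\sum T^\infty(b_j)\in\mathcal K$. Then $\sum P_r(b_j)\ge\kappa$. If equality holds, the vectors $T^\infty(b_j)$ are linearly independent and the family is a condensate.*

*Proof.* Put $c_j=P_r(b_j)>0$, and assume $\sum c_j<\infty$. In finite dimension, the sum of an absolutely convergent series is a finite nonnegative combination of its terms (Tchakaloff's theorem; see [16]). So there are finitely supported weights $w_j\ge0$ with
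$$\sum w_jT^\infty(b_j)=\sum T^\infty(b_j),\qquad \sum w_jc_j=\sum c_j.$$
The nonzero vectors $w_j^{1/d}b_j$, together with finitely many vectors of $\mathcal F$, decompose $\Delta$. By Hölder's inequality,
$$\kappa\le\sum w_j^{r/d}c_j\le\Big(\sum w_jc_j\Big)^{r/d}\Big(\sum c_j\Big)^{1-r/d}=\sum c_j .$$

Suppose equality holds and $\sum t_jT^\infty(b_j)=0$ is a nontrivial finite relation, scaled so that $|t_j|<1$. Both families $(1\pm t_j)^{1/d}b_j$ satisfy the hypotheses. By strict concavity of $w\mapsto w^{r/d}$, one of them costs less than $\kappa$, a contradiction. ∎

### 3.2. Local estimates

**Lemma 3.4** (Removing the shell). *Every $x\in\Omega_N$ has $\max_i|x_i|\le CN$. There are a ball $B$ and an integer $\nu$ with the following property for large $N$. Let $E\subset\Omega_N$ and $E'\subset\mathcal X^{N-\nu}$ be measurable. Suppose that deleting any $\nu$ points lying in $B$ from a configuration in $E$ gives a configuration in $E'$. Then*
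$$\mathbb P(E)\le CN^\nu\varepsilon_N^q\,\mathbb P(E').$$

*Proof.* The function $P+\ell$ is affine in $T$, so Lemma 3.2 gives $\sum|x_i|^r\le CN$ on $\Omega_N$. This proves the first claim and places at least half of the points in a fixed ball $B$.

For a real polynomial $R$ of degree at most $d$ and a convex set $G\subset B_1$, one has $|\int_Ge^{iR}|\le C\|R\|^{-1/d}$, where $\|R\|$ is the sum of the absolute values of the nonconstant coefficients [17, Proposition 2.1]. Thus the image under $T$ of Lebesgue measure on $B\cap\mathcal X$ has Fourier transform $O(|\xi|^{-1/d})$. Its convolution power of order $\nu=qd+1$ therefore has a bounded density.

Choose $\nu$ indices of points in $B$, in at most $N^\nu$ ways, and integrate over these points first. Since $f$ is bounded on $B\cap\mathcal X$, the shell constraint contributes at most $C\varepsilon_N^q$. ∎

**Lemma 3.5** (Local lower bound). *Suppose $\sqrt N\le t_N=o(N)$ and $\mathbb P(|S_N-N\mathbb E_fT|\le t_N)\ge3/4$. For large $N$, the law of $S_N$ dominates $N^{-C}e^{-Ct_N^2/N}$ times Lebesgue measure on the ball of radius $t_N$ about $N\mathbb E_fT$.*

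*Proof.* The partial derivatives of $T$ at interior points span $\mathbb R^q$, since no nontrivial $\xi\cdot T$ is constant. Hence $(x_1,\dots,x_q)\mapsto\sum T(x_i)$ is a submersion somewhere. So the law of $S_q$ dominates a positive multiple of the uniform law on some cube.

Splitting the points into blocks of size $q$, we may write
$$S_N=Y+\sum_i\chi_iU_i .$$
Here the $\chi_i$ are independent Bernoulli variables with a fixed positive mean. The $U_i$ are independent, uniform on a centered cube, and independent of $(Y,\chi)$. By the hypothesis and Chebyshev's inequality, with probability at least $1/2$ we have $M:=\sum\chi_i\ge cN$ and $|Y-N\mathbb E_fT|\le Ct_N$.

It remains to bound the density $p_M$ of a sum of $M$ centered scalar uniform variables, for $|y|\le Ct_N$. This density is symmetric and unimodal, with support of length $O(N)$. Therefore $p_M(y)\ge cN^{-1}\int_{|y|}^\infty p_M$.

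Split the summands into $j=\lceil t_N^2/N\rceil=o(N)$ nearly equal groups. By the central limit theorem, each group sum exceeds $C\sqrt{N/j}\ge Ct_N/j$ with probability at least $c$. Hence $\int_{|y|}^\infty p_M\ge c^j$. Multiplying over the $q$ coordinates proves the lemma. ∎

### 3.3. Proof of Theorem 3.1

**Step 1: the lower bound.** Fix a decomposition $(b_j)$, and require $X_j\in N^{1/d}b_j+N^{-1}(B_1\cap\mathcal X)$ for each $j$. These points contribute $N(0,\Delta)+O(a_N)$ to $S_N$. The sum over the remaining points must then lie within $\varepsilon_N$ of a point at distance $O(a_N)$ from its mean.

If $t_N$ is admissible in Lemma 3.5 for those points and exceeds a suitable multiple of $a_N$, we obtain
$$\mathbb P(\Omega_N)\ge\varepsilon_N^qN^{-C}\exp\Big(-\sum_jP(N^{1/d}b_j)-Ct_N^2/N\Big).\tag{3.2}$$
The exponent $p=2d/(d+r)$ lies in $(1,2)$, and $N^{1/p}=\sqrt{Na_N}$. By (A1) and the Marcinkiewicz–Zygmund law of large numbers, we may take $t_N=o(\sqrt{Na_N})$. Using (3.1) and taking the infimum over decompositions gives
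$$\mathbb P(\Omega_N)\ge\varepsilon_N^q\,e^{-\kappa a_N-o(a_N)}.\tag{3.3}$$

**Step 2: two upper bounds.** Choose $\gamma>0$ with $2\gamma(d+1)<1-r/d$. Call a point *small* if $|x_i|\le N^\gamma$, and *big* otherwise. Call $x\in\Omega_N$ *regular* if
$$\Big|\sum_{\text{small}}T^\infty(x_i)-N\,\mathbb E_f\big[T^\infty;|X|\le N^\gamma\big]\Big|\le N^{1-\gamma}.$$
By Lemma 3.4 and Hoeffding's inequality, the irregular configurations have probability at most $CN^\nu\varepsilon_N^q\exp(-cN^{1-2\gamma(d+1)})$. This is negligible on the scale $a_N$.

Next put
$$H(x)=\sum_iP(x_i)\,\mathbf 1\{P(x_i)>\ln^2N\}.$$
Fix $0<s<1$. On $|X|\le CN$, the exponential moment of order $1-s$ of one summand is at most $1+CN^ne^{-s\ln^2N}\le1+1/N$. Points of $B$ do not contribute to $H$ for large $N$. Markov's inequality and Lemma 3.4, followed by $s\downarrow0$, give
$$\mathbb P(\Omega_N\cap\{H\ge\lambda a_N\})\le\varepsilon_N^q\,e^{-\lambda a_N+o(a_N)}\qquad(\lambda\in\mathbb R).\tag{3.4}$$

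**Step 3: compactness.** Consider regular configurations along a sequence $N\to\infty$, with $H/a_N\to\lambda<\infty$. We claim that $\lambda\ge\kappa$. We also claim that if $\lambda=\kappa$, then infinitely many of them are $\eta$-condensed.

List the rescaled big points $y_i=N^{-1/d}x_i$ in decreasing order of length, and extend the list by zeros. Regularity gives $\sum_iT^\infty(y_i)\to\Delta$. By Lemma 3.2, big points outside $\mathcal U_\tau$ are eventually counted in $H$. Hence
$$\sum_{y_i\notin\mathcal U_\tau}|y_i|^r\le(\lambda+1)/\alpha_\tau .\tag{3.5}$$
For a small fixed $\tau_0$ we have $\ell(y)\ge c|y|^d$ on $\mathcal U_{\tau_0}$. Also, $\sum\ell(y_i)$ is a bounded sum of nonnegative terms. Together with (3.5), this gives $\sum_i|y_i|^d\le C$, and so $|y_i|^d\le C/i$. Along a subsequence, $y_i\to b_i$ uniformly in $i$, with $\sum|b_i|^d\le C$.

If $b_i\notin\mathcal F$, the corresponding point is eventually counted in $H$. By (3.1), its contribution to $H/a_N$ is $N^{1-r/d}P_d(y_i)+P_r(y_i)+o(1)$. Therefore
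$$b_i\in\mathcal Z\ \text{ for all }i,\qquad \sum_iP_r(b_i)\le\lambda .$$

Now consider the tail $\sum_{i>j}T^\infty(y_i)$. By (3.5), its terms outside $\mathcal U_\tau$ have total length at most $C\alpha_\tau^{-1}j^{-(1-r/d)}$. Each term inside $\mathcal U_\tau$ lies within $C\tau|y_i|^d$ of $T^\infty(\mathcal F)$, so the sum of these terms lies within $C\tau$ of $\mathcal K$. Let $N\to\infty$, then $j\to\infty$, then $\tau\to0$. Since $\mathcal K$ is a closed convex cone,
$$\Delta-\sum_{b_i\notin\mathcal F}T^\infty(b_i)\in\mathcal K .$$

Lemma 3.3 gives $\lambda\ge\kappa$. If $\lambda=\kappa$, it shows that the $b_i\notin\mathcal F$ form a condensate. Small points tend to $0\in\mathcal F$ after rescaling, because $\gamma<1/d$. Uniform convergence then proves the second claim.

**Step 4: conclusion.** Fix $\lambda<\kappa$. By Step 3, for large $N$ every regular configuration has $H\ge\lambda a_N$. Together with Step 2, (3.3) and (2.2), this proves (b).

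Step 3 also gives, for each $\eta$, some $\lambda>\kappa$ such that regular configurations that are not $\eta$-condensed eventually have $H\ge\lambda a_N$. Dividing (3.4) by (3.3) proves (c). In particular condensates exist, and Lemma 3.3 completes (a).

Finally, Lemma 3.4 and Hoeffding's inequality bound the probability of a fixed deviation in (d), within $\Omega_N$, by $CN^\nu\varepsilon_N^qe^{-cN}$. This is negligible compared with (3.3). ∎

**Remark 3.6** (The entropy program). A density $g$ with moments (2.1) satisfies $h(g)=h(f)-\mathrm{KL}(g\|f)$. For $\varepsilon_N=1$, the one-point marginal of the sample has moments tending to $m$. By subadditivity, its entropy is at least $N^{-1}\ln V_N$, which tends to $h(f)$.

The point $m$ is interior to $\operatorname{conv}T(\mathcal X)$, being an interior point plus a recession direction. The concave value function is continuous there. So the entropy supremum is $h(f)$, and it is attained exactly when $\Delta=0$.

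## 4. Normalizability on the degenerate boundary

In this section $P(x)=x^\top Ax+\beta\cdot x$ on $Q_n$, with $A$ symmetric. In the notation of [1], $A=-\Gamma/2$. The matrix $A$ is *copositive* if $x^\top Ax\ge0$ on $Q_n$. In that case every $v\in\mathcal Z$ minimizes the form on $Q_n$, so
$$Av\ge0,\qquad (Av)_i=0\ \text{ for }i\in\operatorname{supp}v.\tag{4.1}$$
Write $A_S$ for the principal submatrix on $S$, and define the *surplus*
$$\sigma=\min_{v\in\mathcal F\setminus\{0\}}\Big(|\operatorname{supp}(Av)|-\dim\ker A_{\operatorname{supp}v}\Big)\in\mathbb Z\cup\{\infty\}.$$
It compares the number of coordinates that a flat direction pushes toward zero with the number of dimensions in which that direction can move.

**Theorem 4.1** (Hall-type criterion). *For $s\ge0$, the integral $\int_{Q_n}(1+|x|)^se^{-P(x)}dx$ is finite if and only if $A$ is copositive, $\beta\cdot v\ge0$ on $\mathcal Z$, and $s<\sigma$.*

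**Lemma 4.2** (Subdivision). *If $A$ is copositive, then $Q_n$ is a finite union of cones, each generated by a basis $v_1,\dots,v_n\in Q_n$ with $v_j^\top Av_k\ge0$ for all $j,k$.*

*Proof.* Use induction on $n$, the case $n=1$ being clear. Let $v$ minimize $x^\top Ax$ on the standard simplex. First-order optimality gives $x^\top Av\ge v^\top Av\ge0$ on that simplex. Every $x\in Q_n$ equals $tv+x'$, where $t\ge0$ and $x'$ lies in a facet $\{x_i=0\}$ with $i\in\operatorname{supp}v$. Subdivide these facets by induction, and adjoin $v$ to each basis. ∎

*Proof of Theorem 4.1.* **Step 1: necessity.** The first two conditions follow from Lemma 3.2; see also [1, Theorem 7.3]. Assume them and take $v\in\mathcal F\setminus\{0\}$. Put $S=\operatorname{supp}v$, $J=\operatorname{supp}(Av)$ and $E=\ker A_S\subset\mathbb R^S$. By (4.1), $v\in E$.

Every $w\in E$ near $v$ lies in $\mathcal Z$. So the linear functionals $\beta\cdot w$ and $(Aw)_i$, for $i\notin J$, are nonnegative near $v$ in $E$ and vanish at $v$. They therefore vanish on $E$.

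Let $O$ be a small ball about $v$ in $E$. Consider the points $x=w+y$ with $w\in tO$, $y\perp E$, and
$$|y_S|\le1,\qquad y_i\in[0,1/t]\ \ (i\in J),\qquad y_i\in[0,1]\ \ (i\notin S\cup J).$$
For large $t$ these points lie in $Q_n$, have length of order $t$, and satisfy $P(x)=2y^\top Aw+P(y)=O(1)$. They fill a volume of order $t^{\dim E-|J|}$. The tails of a convergent integral tend to zero, so $s<|J|-\dim E$.

**Step 2: a Hall inequality.** Assume all three conditions. On one cone of Lemma 4.2, write $x=\sum t_jv_j$. Call $j$ *flat* if $v_j\in\mathcal F$, and join $j\ne k$ by an edge if $v_j^\top Av_k>0$. For each non-flat $j$, either $v_j^\top Av_j>0$ or $\beta\cdot v_j>0$. Hence
$$P\ge c\Big(\sum_{j\text{ non-flat}}t_j+\sum_{\text{edges }jk}t_jt_k\Big)-C.\tag{4.2}$$

Let $I$ be a nonempty independent set of flat indices, with neighbor set $\partial I$. Then $v=\sum_{j\in I}v_j$ lies in $\mathcal F$.

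For $j\notin\partial I$ we have $v_j^\top Av=0$, so $v_j$ vanishes on $\operatorname{supp}(Av)$. Linear independence gives $|\partial I|\ge|\operatorname{supp}(Av)|$.

For $j\in I$ we have $Av_j\ge0$ and $v^\top Av_j=0$, so $v_j\in\ker A_{\operatorname{supp}v}$. This kernel thus has dimension at least $|I|$. Together,
$$|\partial I|-|I|\ge\sigma.\tag{4.3}$$

**Step 3: integration.** Substitute $t_j=e^{y_j}$. Let $u$ be the maximum of $0$, the non-flat $y_j$, and the edge sums $y_j+y_k$. Put $z_j=y_j-u$.

For $\tau>0$, the set $I_\tau=\{j:z_j>\tau\}$ is independent and consists of flat indices. Its neighbors lie in $J_\tau=\{j:z_j<-\tau\}$. With $\gamma=\min(1,\sigma-s)>0$, inequality (4.3) gives
$$\sum_jz_j+s\max_jz_j^+=\int_0^\infty\big(|I_\tau|-|J_\tau|+s\mathbf 1\{I_\tau\ne\emptyset\}\big)d\tau\le-\gamma|z|_\infty .$$
By (4.2), the logarithm of the integrand, including the Jacobian, is at most
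$$C-\gamma|y|_\infty+(n+s+1)u-c(e^u-1)\le C'-\gamma|y|_\infty .$$
The integral over each cone is therefore finite. ∎

**Corollary 4.3** (Complexity). *Deciding whether $\int_{Q_n}e^{-P}<\infty$, for rational $(A,\beta)$, is co-NP-complete.*

*Proof.* Hardness is [1, Corollary 7.9], and non-copositivity is in NP [18]. For the other causes of divergence, guess disjoint sets $S\ne\emptyset$ and $J$. Ask for $v$ with $v_i\ge1$ on $S$, $v_i=0$ off $S$, and $(Av)_i=0$ off $J$. Require also either $\beta\cdot v\le-1$, or both $\beta\cdot v=0$ and $|J|\le\dim\ker A_S$.

These conditions are checked by linear programming and a rank computation. By Theorem 4.1, the integral diverges exactly when $A$ is not copositive or some guess succeeds. ∎

## 5. Moment programs on orthants

Let $\mathcal X=Q_n$ and $d\ge2$. Let $T$ consist of all monomials of degrees $1,\dots,d$, so that $r=d-1$. The *feasible* targets are the interior points of $\operatorname{conv}T(Q_n)$; these are the moment vectors of densities.

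**Theorem 5.1** (Condensation on orthants).

*(a) Every feasible target has a unique representation (2.1).*

*(b) The density $f$ is nondegenerate on an open dense set of feasible targets. There Theorem 3.1 applies, and the whole defect is carried by at most $\binom{n+d-1}{d}$ points.*

*(c) If $d=2$, Theorem 3.1 applies at every feasible target. Regarding $\Delta$ as a matrix and writing $P_1(x)=\beta\cdot x$,*
$$\ln V_N=Nh(f)-\kappa\sqrt N+o(\sqrt N),\qquad \kappa=\min\Big\{\sum_j\beta\cdot b_j:\ \sum_jb_jb_j^\top=\Delta,\ b_j\in Q_n\Big\}.$$

*Proof.* **(a)** Put $\ell(x)=(\sum_ix_i)^d$ and
$$\Phi(\theta)=\ln Z(\theta)+\theta\cdot m=\ln\int_{Q_n}e^{\theta\cdot(m-T)}.$$
This function is lower semicontinuous, finite somewhere, and strictly convex on its domain. Since $m$ is interior, every $\theta\cdot(m-T)$ with $|\theta|=1$ is positive on some open set. Compactness gives $\Phi(\theta)\ge c|\theta|-C$, locally uniformly in $m$. Let $\theta$ be the minimizer and $f$ its density.

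If $\xi\cdot T$ is bounded below, then $\Phi(\theta+t\xi)\ge\Phi(\theta)$ implies $\mathbb E_f(1-e^{-t\xi\cdot T})/t\le\xi\cdot m$. Monotone convergence as $t\downarrow0$ gives
$$\mathbb E_f[\xi\cdot T]\le\xi\cdot m .$$
We use this inequality three times.

- Applied to $\ell$, it gives $\mathbb E_f|X|^d<\infty$.
- Applied to $s\ell\pm T'_a$ with $s\downarrow0$, it shows that the lower moments match. So $m=\mathbb E_fT+(0,\Delta)$.
- Applied to all forms of degree $d$ that are nonnegative on $Q_n$, it shows by separation that $\Delta$ lies in the convex cone generated by $T^\infty(Q_n)$, which is closed.

Thus $\Delta=\sum_jT^\infty(b_j)$ with $b_j\in Q_n$.

Define $\theta^t$ by $\theta^t\cdot T(x)=\theta\cdot T(tx)$, so that $Z(\theta^t)=t^{-n}Z(\theta)$. Both $\Phi(\theta^t)$ and $\ln Z(\theta^t)+\theta^t\cdot\mathbb E_fT$ are smooth in $t$ and minimal at $t=1$, the latter by Gibbs' inequality. Their difference is $t^d\sum_jP_d(b_j)$, so this sum vanishes. By Lemma 3.2, every $b_j$ lies in $\mathcal Z$.

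Conversely, suppose (2.1) holds. Gibbs' inequality and Lemma 3.2 give $\Phi\ge h(f)$, with equality at the parameter of $f$. This proves uniqueness.

**(b)** The minimizer $\theta$ depends continuously on $m$, by local coercivity, lower semicontinuity and uniqueness. A limit of flat unit vectors is flat, so the nondegenerate targets form an open set.

For density, replace $f$ by $f_s\propto f\exp(-s(\sum_ix_i)^{d-1})$ and keep $\Delta$. The zero cone is unchanged, and $f_s$ is nondegenerate. The new targets tend to $m$ as $s\downarrow0$.

**(c)** Assumption (A2) holds with the form $\ell$ above. Since $\mathbb E_f|X|^2<\infty$, Theorem 4.1 gives $\sigma>2$. The surplus is an integer or infinite, so $\sigma\ge3$. A second application of Theorem 4.1 gives $\mathbb E_f|X|^{8/3}<\infty$, which is (A1).

Finally, write $P_2(x)=x^\top Ax$. Every factorization of $\Delta$ by vectors of $Q_n$ has $\sum b_j^\top Ab_j=\operatorname{tr}(A\Delta)=0$. Its vectors therefore lie in $\mathcal Z$ automatically. ∎

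## 6. Crystallization

Let $n,k\ge2$ and $\delta>0$, and let $f$ be the standard Gaussian density on $\mathcal X=\mathbb R^n$. Take $T'=|x|^2$, and let $T^\infty$ consist of all monomials of degree $2k$. Prescribe
$$m=\big(n,\ (1+\delta)\,\mathbb E_fT^\infty\big).$$
Here $d=2k$, $r=2$, $P_d=0$ and $P_r=|x|^2/2$. So $f$ is nondegenerate, and $\Delta=\delta\,\mathbb E_fT^\infty$ has a decomposition by Tchakaloff's theorem. Put
$$L=\binom{n+k-1}{k},\qquad W=\delta\,\mathbb E_f|X|^{2k}=\delta\,n(n+2)\cdots(n+2k-2).$$

A *tight $(2k+1)$-design* is a set of $2L$ unit vectors $\{\pm u_1,\dots,\pm u_L\}$ on which every polynomial of degree at most $2k+1$ has the same average as on the sphere [14].

**Theorem 6.1** (Crystallization).

*(a) Every condensate has between $L$ and $\binom{n+2k-1}{2k}$ vectors, and $\kappa\ge\frac L2(W/L)^{1/k}$. Equality holds if and only if a tight $(2k+1)$-design exists in $\mathbb R^n$.*

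*(b) Suppose such a design exists. With probability tending to one, there are a tight design $\{\pm u_j\}$ and distinct indices $i_1,\dots,i_L$ such that*
$$\big|x_{i_j}-(WN/L)^{1/(2k)}u_j\big|\le CN^{1/(2k)-1/2}\sqrt{\ln N}\qquad(1\le j\le L),$$
*and $|x_i|\le C\sqrt{\ln N}$ for all other $i$. Moreover, $\ln V_N=Nh(f)-\kappa N^{1/k}+O(\ln N)$.*

*Proof.* **(a)** Let $\phi=(\phi_1,\dots,\phi_L)^\top$ be an orthonormal basis of the forms of degree $k$, for the uniform probability measure on the sphere. For unit vectors, $\langle\phi(u),\phi(u')\rangle=K(\langle u,u'\rangle)$, where $K$ is a Gegenbauer polynomial with $K(1)=L$ [14]. In particular $K$ has simple roots, and $|\phi(x)|^2=L|x|^{2k}$.

The entries of $\phi\phi^\top$ span the forms of degree $2k$. So $(b_j)$ is a decomposition exactly when
$$\sum_j\phi(b_j)\phi(b_j)^\top=W\,I_L.\tag{6.1}$$
This requires at least $L$ vectors, and Theorem 3.1 gives the upper bound. Each summand is dominated by the sum, so $|b_j|^{2k}\le W/L$. Taking traces gives $\sum|b_j|^{2k}=W$. Hence
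$$\sum_j|b_j|^2\ge W\,(W/L)^{1/k-1}=L\,(W/L)^{1/k},$$
with equality exactly when there are $L$ vectors of equal length.

For such vectors, (6.1) says that their directions average forms of degree $2k$ correctly. Multiplication by powers of $|x|^2$ handles the lower even degrees, and adding antipodes handles the odd ones. The equality cases are therefore exactly the scaled tight designs, with one vector chosen from each antipodal pair.

**(b) Step 1: rigidity.** Fix a small $\eta>0$, and consider an $\eta$-condensed configuration. Let $y_1,\dots,y_L$ be its rescaled large points, close to a condensate $b_1,\dots,b_L$. Put
$$\zeta=\frac1N\Big(1+\Big|\sum_{\text{other }i}\big(T^\infty(x_i)-\mathbb E_fT^\infty\big)\Big|\Big).$$
Let $M$ be the matrix with columns $\phi(y_j)$. The shell constraint gives $MM^\top=WI+O(\zeta)$. Since $M$ is square, also $M^\top M=WI+O(\zeta)$.

The diagonal entries give $|y_j|=|b_j|+O(\zeta)$. The off-diagonal entries give $K(\cos\angle(y_i,y_j))=O(\zeta)$. Now $\cos\angle(b_i,b_j)$ is a simple root of $K$, and $\eta$ is small. So the Gram matrices of $(y_j)$ and $(b_j)$ differ by $O(\zeta)$.

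The $b_j$ span $\mathbb R^n$ and have only finitely many possible Gram matrices. Applying Gram–Schmidt to a basis among them, and to the corresponding $y_j$, gives an orthogonal map $R$ with
$$|y_j-Rb_j|\le C\zeta\quad(1\le j\le L),\qquad \tfrac12\sum_j|x_{i_j}|^2\ge\kappa a_N-C_1a_N\zeta .\tag{6.2}$$
These constants do not depend on the small parameter $\eta$.

**Step 2: the other points.** Let $G$ be the event that all the other points have length at most $\eta N^{1/(2k)}$. We claim that, for independent Gaussian points and small $\eta$,
$$\mathbb E\big[e^{2C_1a_N\zeta};G\big]\le C.\tag{6.3}$$
It suffices to bound $\mathbb E[\exp(t\sum_iY(X_i));G]$, where $Y$ is plus or minus a centered component of $T^\infty$ and $t=Ca_N/N=O(N^{-1/2})$. For $|x|\le\eta N^{1/(2k)}$,
$$t|Y(x)|\le C\eta^{2k-2}|x|^2+1\le|x|^2/4+1 .$$
Truncation changes the mean of $Y$ by less than any power of $1/N$. A second-order Taylor expansion thus bounds each factor by $1+O(1/N)$, which proves (6.3).

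Let $F$ be the event that $\zeta>C_2\sqrt{\ln N/N}$, or that one of the other points is longer than $C_2\sqrt{\ln N}$. Let $F'$ be the same event with $C_2/2$ in place of $C_2$.

Apply Lemma 3.4, noting that the deletion changes $\zeta$ by $O(1/N)$. Then integrate over the $L$ large points using (6.2). Their indices and positions contribute a polynomial factor. By (6.3) and the Cauchy–Schwarz inequality,
$$\mathbb P(\Omega_N\cap\{\eta\text{-condensed}\}\cap F)\le\varepsilon_N^qN^Ce^{-\kappa a_N}\,\mathbb P(F')^{1/2},\tag{6.4}$$
with $C$ independent of $C_2$. The same bound holds with $F$ and the last factor omitted.

In the other direction, (3.2) applies with $t_N=C\sqrt N$ and gives $\mathbb P(\Omega_N)\ge\varepsilon_N^qN^{-C}e^{-\kappa a_N}$. With Theorem 3.1 (c), this proves the volume estimate.

Finally, Gaussian tails and Bernstein's inequality for truncated variables make $\mathbb P(F')$ smaller than any prescribed power of $1/N$, once $C_2$ is large. So $F$ has conditional probability tending to zero, and (6.2) finishes the proof. ∎

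Table 1 lists four cases in which the design exists and is unique up to orthogonal maps. The first is classical, and the others are covered by Bannai and Sloane [19].

**Table 1.** Crystals produced by Theorem 6.1.

| $n$ | Degree $2k$ | Design | Large points | Squared length | $\kappa$ |
|---|---|---|---|---|---|
| 3 | 4 | Icosahedron | 6 | $(5\delta N/2)^{1/2}$ | $3(5\delta/2)^{1/2}$ |
| 7 | 4 | 28 equiangular lines | 28 | $\frac32(\delta N)^{1/2}$ | $21\,\delta^{1/2}$ |
| 8 | 6 | Roots of $E_8$ | 120 | $2(\delta N)^{1/3}$ | $120\,\delta^{1/3}$ |
| 24 | 10 | Leech minimal vectors | 98280 | $4(\delta N/6)^{1/5}$ | $196560\,(\delta/6)^{1/5}$ |

A *SIC* in $\mathbb C^n$ is a set of $n^2$ unit vectors with $|\langle u_i,u_j\rangle|^2=1/(n+1)$ for $i\ne j$. Zauner's conjecture asserts that one exists for every $n$; see [20].

**Corollary 6.2** (The complex case). *On $\mathbb C^n$ let $f=\pi^{-n}e^{-|z|^2}$. Let $T'=|z|^2$, let $T^\infty$ be a basis of the real-valued forms of bidegree $(2,2)$, and let $m=(n,(1+\delta)\mathbb E_fT^\infty)$. Then*
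$$\kappa\ge n\sqrt{\delta n(n+1)},$$
*with equality if and only if a SIC exists in $\mathbb C^n$. In that case every condensate is a scaled SIC.*

*Proof.* Repeat the proof of Theorem 6.1 (a), with $\phi$ an orthonormal basis of the Hermitian forms. Now $L=n^2$, $W=\delta n(n+1)$, and the cost is $\sum|b_j|^2$. Equality requires exactly $n^2$ vectors of equal length with mutually orthogonal $\phi(b_j)$. For unit vectors, $\langle\phi(u),\phi(u')\rangle=n(n+1)|\langle u,u'\rangle|^2-n$. Orthogonality is thus the SIC condition. ∎

**Remark 6.3** (Broken symmetry). If the norm defining the shell is rotation invariant, the sample is invariant under orthogonal maps, permutations and individual sign changes. In each case of Table 1, the rescaled large points therefore converge in law to a Haar-rotated design, with an independent fair sign on each axis.

## 7. Examples

**Example 7.1** (The attractive bilinear program). Take $T=(x,y,xy)$ on $Q_2$, with means $\mu_1,\mu_2$ and product moment $\mu_1\mu_2+\Delta$, where $\Delta>0$. This is the ill-posed program of [1, Theorem 3.1]. The bulk is a product of exponentials, and $q_\infty=1$. Minimizing $x/\mu_1+y/\mu_2$ subject to $xy=\Delta$ shows that the sample has exactly one point of order $\sqrt N$. It lies at
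$$\sqrt{N\Delta/(\mu_1\mu_2)}\;(\mu_1,\mu_2)+o(\sqrt N),$$
and $\kappa=2\sqrt{\Delta/(\mu_1\mu_2)}$.

**Example 7.2** (Quadratically many large points). On $Q_n$, prescribe unit means and covariance $I+\Delta$ with $\Delta$ completely positive. The bulk is again a product of exponentials.

For a bipartite graph, take $\Delta=\sum_{\text{edges }ij}(e_i+e_j)(e_i+e_j)^\top$. Every vector of a factorization is supported on an edge or a vertex. It is also orthogonal to the $\pm1$ vector of the bipartition, so it is a multiple of some $e_i+e_j$. By Lemma 3.3, the condensate has exactly one vector per edge. Complete bipartite graphs give $\lfloor n^2/4\rfloor$ large points.

Some completely positive matrices need $n^2/2-O(n^{3/2})$ factors [21]. The bound $n(n+1)/2$ is therefore asymptotically sharp.

**Example 7.3** (Flat directions). The convergent and divergent examples of [1, Remark 7.4] have $\sigma=1$ and $\sigma=0$, respectively, which explains their different behavior. For $P=(1+x_1)(x_2+x_3+x_4+x_5)$ on $Q_5$ one finds $\sigma=3$. This density has finite second moments and an infinite third moment. So the power-law tails allowed for in Theorem 5.1 (c) do occur.

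## 8. Discussion, limitations, and open problems

An entropically invisible constraint costs nothing at order $N$. For nondegenerate $f$ it costs $\kappa N^{r/d}$, and this smaller term decides the geometry of the escaping mass. Concavity of the cost keeps the number of large points finite, while the tensor constraint can force that number above one.

Three questions remain open.

1. How is the flat part of the defect shared? Flat directions cost nothing at order $N^{r/d}$, so Theorem 3.1 does not count the points along them.
2. What happens on $\mathbb R^n$ when all moments up to an even degree are prescribed? Then $P_{d-1}$ is odd, every zero direction is flat, and a finer scale is needed.
3. Which decompositions in Section 6 are optimal when no tight design exists? Theorem 6.1 and Corollary 6.2 express existence of tight designs and SICs through the value of $\kappa$, but they construct no new ones.

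## 9. Conclusions

For an open dense set of polynomial moment targets on an orthant, a sample from an ill-posed maximum-entropy program consists of a Gibbs bulk and a finite least-cost condensate. For second moments, the volume law holds at every feasible target, because the Hall-type criterion forces the tail exponent of the bulk to be an integer or infinite. When only the energy and an isotropic moment excess are prescribed, the condensate is a tight spherical design whenever one exists.
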